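# Optimality of the Square-Root Error Function for Memoryless, Inertia-Free Attitude Control of Given Stiffness on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much kinetic energy a memoryless attitude controller can absorb if it must serve every inertia matrix and its restoring moment has Lipschitz constant $L$. The controller may be nonconservative, and it need only be defined on an open set of attitudes. For each energy above $4L$, some rigid body that starts at the desired attitude with less than that energy leaves the domain of the controller or makes a full turn. The value $4L$ is attained by Lee's square-root error function, and attaining it forces Lee's restoring moment at all errors below $180^\circ$. The same moment minimizes the worst-case peak error at every lower energy. For controllers without singularities the sharp value is $2.398\ldots L$, against $2L$ for the trace error function. One formula gives both constants, together with the effect of a limit on the restoring moment.

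## I. Introduction

A rigid body can be stabilized without knowing its inertia, by applying the negative gradient of an attitude error function together with damping [4], [5], [6]. Since continuous state feedback cannot stabilize an attitude globally [3], the guarantees of such designs extend only to a certain energy level, which the error function determines.

Lee [1], [2] observed that the moment generated by the trace error function vanishes at an error of $180^\circ$, and proposed the function $2-\sqrt{1+\mathrm{tr}[R_d^TR]}$ instead. With proportional gain $k_R$, the restoring moment then changes by at most $L=k_R/2$ per radian. Every motion with total energy below $2k_R=4L$ converges without meeting the singularity at $180^\circ$, whatever the inertia. The resulting estimate of the region of attraction remains in use [7].

Later work compares particular choices. Berkane and Tayebi [8] solve the kinematic error dynamics for three error functions and compare their convergence and robustness. Spitzer and Michael [9] catalog error vectors and test them experimentally. There are also optimality results for integral costs: the square-root function solves a kinematic optimal control problem [10], and geometric PD laws can be inverse optimal [11]. To our knowledge, no earlier result limits the energy that an arbitrary feedback of given gain can absorb.

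Some bound on the gain is necessary for this question, since scaling a PD law scales the energy. We fix the Lipschitz constant $L$ of the restoring moment, which measures how strongly small attitude errors are amplified. For rotations in a plane, a linear spring then absorbs $\pi^2L/2\approx4.93L$. One might hope to approach this value on SO(3) by moving the singular set, by treating the axes unequally, or by using a moment that is not a gradient.

We show that none of these helps. Among memoryless, locally Lipschitz laws that must serve all inertia matrices, the largest energy that can be absorbed without a singularity or a full turn is

$$\int_0^\pi\min\Big\{2L\sin\frac\theta2,\;M,\;M_0+L(\pi-\theta)\Big\}\,d\theta .$$

Here $M$ bounds the restoring moment, and $M_0$ bounds it at the singular set. The integrand is the only optimal restoring moment below $180^\circ$. In particular, Lee's value $4L$ cannot be improved, and removing the singularity costs about 40% of it. The main step is a rigidity theorem for Lipschitz maps on domains of the three-sphere whose shape is not known in advance.

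Section II defines the class of controllers. Section III proves the bounds, and Section IV evaluates several standard laws.

## II. Attitude Dynamics and Admissible Controllers

The attitude $R\in\mathsf{SO}(3)$ and the body angular velocity $\Omega\in\mathbb R^3$ obey

$$J\dot\Omega+\Omega\times J\Omega=u,\qquad \dot R=R\hat\Omega,\tag{1}$$

where $\hat xy=x\times y$ and $u$ is the control moment in the body frame. An *inertia matrix* $J$ is any symmetric positive definite matrix whose eigenvalues satisfy the triangle inequalities. We take the desired attitude to be $I$. For $R=\exp(\theta\hat a)$ with $a\in\mathsf S^2$ and $0\le\theta\le\pi$, we call $\theta$ the error angle. On $U_\pi=\{\theta<\pi\}$, the inertia-free law of [1] is

$$u=-k_R\sin\frac\theta2\,a-k_\Omega\Omega .\tag{2}$$

A control law $u:U\times\mathbb R^3\to\mathbb R^3$ is *admissible* if

- $U\subset\mathsf{SO}(3)$ is open and contains $I$;
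- $u$ is locally Lipschitz, and bounded on $U\times\{\|\Omega\|\le1\}$;
- $u(I,0)=0$.

Its *restoring moment* is $\tau(R)=-u(R,0)$. It has *stiffness at most $L$*, where $L>0$, if $\tau$ is locally $L$-Lipschitz with respect to the rotation angle. Equivalently, $\|\dot\tau\|\le L\|\Omega\|$ along curves in $U$. The law (2) has stiffness $k_R/2$ [1, Proposition 2]. No gain bound is imposed on the dependence on $\Omega$.

A *kick* is an initial condition $(I,\Omega_0)$, and its energy is $\frac12\Omega_0\cdot J\Omega_0$. Let $q(t)\in\mathsf S^3$ be the continuous quaternion lift of $R(t)$ with $q(0)=1$. The kick is *contained* if its solution exists in $U\times\mathbb R^3$ for all $t\ge0$ and never makes a full turn, that is, $q(t)\ne-1$ for all $t$. The *pull-out energy* is

$$\mathcal E(u)=\sup\{E\ge0:\ \text{for every }J,\text{ every kick of energy less than }E\text{ is contained}\}.$$

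Containment does not require convergence or stability. An upper bound on $\mathcal E$ therefore applies to any stronger requirement as well.

## III. Limits of Inertia-Free Control on SO(3)

Throughout this section, $u$ is admissible and has stiffness at most $L$.

### A. Work About a Fixed Axis

Let $\vartheta(a)\in(0,2\pi]$ be the largest angle such that $\exp(\theta\hat a)\in U$ for all $0\le\theta<\vartheta(a)$. The work done against the restoring moment is

$$w(\theta,a)=\int_0^\theta a\cdot\tau(\exp s\hat a)\,ds,\qquad 0\le\theta\le\vartheta(a).\tag{3}$$

A heavy, slender body spinning about its long axis is barely affected by damping or by transverse moments. It can therefore be stopped only by the work (3).

**Proposition 1.** *Let $0<\vartheta\le\vartheta(a)$, and suppose that $w(\theta,a)<E$ for $0\le\theta\le\vartheta$. Then there are an inertia matrix and a kick of energy less than $E$ whose solution either fails to exist in $U\times\mathbb R^3$ for all time, or satisfies $q(t)=(\cos\frac\vartheta2,\ \sin\frac\vartheta2\,a)$ at some time.*

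*Proof.* Assume that all such solutions exist for all time. Choose $K<E$ and $c>0$ with $K-w(\theta,a)\ge2c^2$ on $[0,\vartheta]$. Let $T=(\vartheta+1)/c$, and let $B>0$ bound $\|u\|$ for $\|\Omega\|\le1$. For small $\epsilon>0$, take

$$J=\epsilon^{-2}aa^T+\epsilon^{-3}(I-aa^T).$$

Write $\Omega=\epsilon(va+\omega)$ with $\omega\perp a$, and let a prime denote the derivative with respect to $s=\epsilon t$. Define $\theta$, $Q$ and $\eta$ by

$$\theta'=v,\quad\theta(0)=0,\qquad R=Q\exp(\theta\hat a),\qquad\eta=\exp(\theta\hat a)\,\omega .$$

With $u_\perp=u-(a\cdot u)a$, the equations (1) become

$$v'=a\cdot u,\qquad \eta'=\epsilon\big(v\,a\times\eta+\exp(\theta\hat a)u_\perp\big),\qquad Q'=Q\hat\eta .$$

Take $v(0)=\sqrt{2K}$, and let $\eta(0)=\eta_0$ range over the disc $\{\eta_0\perp a,\ \|\eta_0\|\le\epsilon BT\}$. These kicks have energy $K+O(\epsilon)<E$. The estimates below are uniform in $\eta_0$ and $s\in[0,T]$.

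As long as $\|\Omega\|\le1$, we have $|v|\le\sqrt{2K}+BT$ and $\|\eta\|\le2\epsilon BT$. Hence $\Omega=O(\epsilon)$ on all of $[0,T]$, and

$$\|\eta(s)-\eta_0\|\le\epsilon Bs+O(\epsilon^2).$$

Since $Q=I+O(\epsilon)$, we may use the local coordinates $Q=\exp(\hat\xi)\exp(\psi\hat a)$ with $\xi\perp a$. They satisfy $\xi(s)=\int_0^s\eta+O(\epsilon^2)$ and $\psi'=O(\epsilon)$. With $\Theta=\theta+\psi$, we have $R=\exp(\hat\xi)\exp(\Theta\hat a)$.

While $\Theta\le\vartheta$ and $v\ge\frac32c$, we have $\Theta'\ge c$ and

$$\tfrac12v^2=K+\int a\cdot u\,d\Theta+O(\epsilon)=K-w(\Theta,a)+o(1).$$

To justify the last step, fix $\kappa>0$. For $\Theta\le\vartheta-\kappa$, the state is within $O(\epsilon)$ of a compact arc of rest states in $U$. The remaining angles contribute an error of at most $2B\kappa$.

It follows that $v\ge2c-o(1)$, so $v$ does not fall to $\frac32c$. Thus $\Theta$ first reaches $\vartheta$, transversally, at a time $S<T$. This time is continuous in $\eta_0$ and bounded below independently of $\epsilon$. Consequently

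$$\|\eta_0-\xi(S)/S\|\le\tfrac12\epsilon BT+O(\epsilon^2)\le\epsilon BT .$$

By Brouwer's theorem, the map $\eta_0\mapsto\eta_0-\xi(S)/S$ has a fixed point in the disc. For that kick, $\xi(S)=0$ and $\Theta(S)=\vartheta$. ∎

### B. Work Averaged Over the Axes

We use polar coordinates $q=(\cos r,\sin r\,a)$ on $\mathsf S^3$, in which the metric is $dr^2+\sin^2r\,\|da\|^2$. On the preimage $V\subset\mathsf S^3$ of $U$, define

$$e(r,a)=\frac{\tau(\exp2r\hat a)}{2L},\qquad p=e\cdot a .$$

The covering map doubles lengths, so $e$ is locally 1-Lipschitz. It vanishes at $r=0$. Along a ray in $V$ that starts at $r=0$, set $W(r,a)=\int_0^rp(s,a)\,ds$, so that $w(2r,a)=4L\,W(r,a)$. Then

$$|\partial_rp|\le1,\qquad|p|\le r,\qquad|W|\le\tfrac12r^2,\qquad W\le\tfrac14(r+p)^2.\tag{4}$$

The last bound follows by integrating $p(s,a)\le\min\{s,\ p(r,a)+r-s\}$.

Below, $\langle\cdot\rangle$ and $\mathrm{Var}$ denote the mean and the variance over $a\in\mathsf S^2$. The operators $\nabla$, div and curl are those of the unit sphere, and $x_T=x-(x\cdot a)a$.

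In orthonormal frames adapted to $a$, the derivative of $e$ is almost everywhere a matrix $\begin{bmatrix}A&b\\\alpha^T&\beta\end{bmatrix}$ of operator norm at most one, where

$$\mathrm{tr}A=\frac{\mathrm{div}\,e_T+2p}{\sin r},\qquad\alpha=\frac{\nabla p-e_T}{\sin r},\qquad b=\partial_re_T,\qquad\beta=\partial_rp.\tag{5}$$

The identity minus the symmetric part of this matrix is positive semidefinite. Therefore

$$d:=2-\mathrm{tr}A\ge0,\qquad\tfrac14\|\alpha+b\|^2\le d\,(1-\beta).\tag{6}$$

On any ball about $r=0$ contained in $V$, the divergence theorem gives

$$D(r):=\sin r-\langle p\rangle=\tfrac12\sin r\,\langle d\rangle\ge0.\tag{7}$$

Thus the law (2), for which $e=\sin r\,a$, does the most work on average as long as whole spheres lie in $V$. For a general domain, we need a version of (7) on surfaces that are not round.

**Proposition 2.** *Let $\sigma:\mathsf S^2\to(0,\pi)$ and $\phi:\mathsf S^2\to(0,\infty)$ be Lipschitz, and suppose that the surface $r=\sigma(a)$ lies in $V$. Then $P(a)=p(\sigma(a),a)$ satisfies*

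$$2\langle\phi\,(P-\sin\sigma)\rangle\le\Big\langle\frac{\phi\|\nabla\sigma\|^2}{2\sin\sigma}+\frac{\sin\sigma\,\|\nabla\phi\|^2}{2\phi}+\nabla\phi\cdot\nabla P\Big\rangle.\tag{8}$$

*Proof.* Let $F(a)=e(\sigma(a),a)$. The tangential part of $dF$ has trace $k=\mathrm{div}F_T+2P$, and its normal part is $n=\nabla P-F_T$. With $|\cdot|$ the Frobenius norm, the Lipschitz bound on $e$ gives

$$\tfrac12k^2+\|n\|^2\le|dF|^2\le2\sin^2\sigma+\|\nabla\sigma\|^2 .$$

Since $\frac12k^2\ge2k\sin\sigma-2\sin^2\sigma$, we obtain

$$k\le2\sin\sigma+\frac{\|\nabla\sigma\|^2-\|n\|^2}{2\sin\sigma}.$$

The identity $\langle\mathrm{div}(\phi F_T)\rangle=0$ reads $2\langle\phi P\rangle=\langle\phi k+\nabla\phi\cdot(\nabla P-n)\rangle$. Substituting the bound on $k$ and maximizing pointwise over $n$ yields (8). ∎

The next result shows that the work can vary from axis to axis only at the expense of its mean.

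**Proposition 3.** *Suppose that $0<r_1\le\pi/4$ and that the ball $r\le r_1$ lies in $V$. Let $W_1=W(r_1,\cdot)$ and $\Delta=1-\cos r_1-\langle W_1\rangle=\int_0^{r_1}D\,dr\ge0$. Then*

$$\mathrm{Var}\,W_1\le1.14\,r_1^2\Delta,\qquad\langle\|\nabla W_1\|^2\rangle\le4.28\,r_1^2\Delta.\tag{9}$$

*Proof.* We first treat the spherical harmonics of degree at least two. The map $H(a)=\int_0^{r_1}e\,dr$ is $(1-\cos r_1)$-Lipschitz, and $H\cdot a=W_1$. We have

$$|dH|^2=\|\nabla W_1-H_T\|^2+|\nabla H_T+W_1I|^2 .$$

Bochner's identity for tangent fields on $\mathsf S^2$ states that $\langle|\nabla X|^2\rangle=\langle(\mathrm{div}X)^2+(\mathrm{curl}X)^2-\|X\|^2\rangle$. Together with an integration by parts, it gives

$$\langle|dH|^2\rangle=\big\langle\|\nabla W_1\|^2-2W_1^2+(\mathrm{div}H_T+2W_1)^2+(\mathrm{curl}H_T)^2\big\rangle\ge G+2\langle W_1\rangle^2,$$

where $G=\langle\|\nabla W_1\|^2\rangle-2\,\mathrm{Var}\,W_1$. The left side is at most $2(1-\cos r_1)^2$, so

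$$G\le4(1-\cos r_1)\Delta\le2r_1^2\Delta .$$

Harmonics of degree one have Laplace eigenvalue 2, and higher ones have eigenvalue at least 6. Hence $\mathrm{Var}\,W_1\le3\|Z\|^2+G/4$, where $Z=\langle W_1a\rangle$. Write $\Delta=s^2r_1^2$ with $s\ge0$. Both bounds in (9) will follow from

$$\|Z\|\le0.46\,s\,r_1^2.\tag{10}$$

Set $\gamma=0.0258$, so that $r_1^2/24\le\gamma$.

*Case $s\ge1/8$.* By (4), the function $\frac12-W_1/r_1^2$ takes values in $[0,1]$. Its mean $m$ is at most $\gamma+s^2$. Among such functions with mean $m$, the indicator of a spherical cap has the largest first moment. Thus $\|Z\|/r_1^2\le m(1-m)$.

If $s\le1/4$, this is at most $(8\gamma+\frac14)s<0.46s$. If $s\ge1/4$, it is at most $0.385\sqrt m\le0.385\sqrt{1+16\gamma}\,s<0.46s$.

*Case $s<1/8$.* Define the vector functions of $r$

$$z=\langle pa\rangle,\qquad y=\tfrac12\langle e_T\rangle,\qquad j=\tfrac12\langle\alpha+b\rangle .$$

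Integration by parts on the sphere gives $\langle\nabla p\rangle=2z$ and $\langle(\mathrm{div}\,e_T)a\rangle=-2y$. By (5),

$$y-z=\tfrac12\sin r\,\langle d\,a\rangle,\qquad y'=j+\frac{y-z}{\sin r}.$$

Also $z=-\langle(r-p)a\rangle$ with $r-p\ge0$, and $\langle1-\beta\rangle=1-\cos r+D'$. From (6) and (7), we get

$$\|z\|\le\frac{r^3}6+D,\qquad\|y-z\|\le D,\qquad\|j\|^2\le\frac{2D}{\sin r}\,(1-\cos r+D').$$

For $0<x<1$, let $\chi(r)=\min\{(x^{-1}-1)r,\ r_1-r\}$. It vanishes at both ends of $[0,r_1]$ and has its corner at $xr_1$. Adding $\int_0^{r_1}(\chi y)'\,dr=0$ to $Z=\int_0^{r_1}z\,dr$ gives

$$Z=\int_0^{r_1}\Big[(1+\chi')z+\Big(\chi'+\frac\chi{\sin r}\Big)(y-z)+\chi j\Big]dr .$$

The factor $1+\chi'$ equals $1/x$ before the corner and zero after it. Since $r/\sin r\le10/9$, the first two terms contribute at most

$$\gamma x^3r_1^2+\Big(\frac{28}{9x}-\frac{19}9\Big)\Delta .$$

For the third term, use the Cauchy–Schwarz inequality, integrate by parts, and note that $-(\chi^2/r)'\le x^{-2}-1$:

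$$\Big(\int\chi\|j\|\Big)^2\le\frac{20}9\Delta\int\frac{\chi^2}r\Big(\frac{r^2}2+D'\Big)\le\frac{20}9\Delta\Big[\frac{r_1^4}{24}(1-x)^2(1+2x)+(x^{-2}-1)\Delta\Big].$$

If $s=0$, letting $x\to0$ gives $Z=0$. Otherwise take $x=\sqrt{8s}$. The last bracket is then at most $\gamma r_1^2(1-x^2)$, because $1/64\le\gamma$ and

$$(1-x)^2(1+2x)+x^2(1-x^2)=1-x^2-x^2(1-x)^2 .$$

Therefore

$$\frac{\|Z\|}{s\,r_1^2}\le\frac{x(28-19x)}{72}+8\gamma x+\sqrt{\frac{20\gamma}9}\sqrt{1-x^2}\le0.1433+\sqrt{64\gamma^2+\frac{20\gamma}9}<0.46 .$$

This proves (10). ∎

### C. Stopping Angles

Under (2), the work $W$ reaches $1-\cos r_*$ at $r=r_*$ in every direction. Another law can reach this level sooner in some directions. We now show that it must then lose on some axis, even if the two senses of rotation about each axis are allowed to compensate for each other.

**Proposition 4.** *Let $0<r_*\le\pi/2$ and $h_*=1-\cos r_*$. Suppose that for every $a$ there is a first radius $\rho(a)\le\vartheta(a)/2$ at which $W(\cdot,a)=h_*$, and that*

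$$\rho(a)+\rho(-a)\le2r_*\qquad\text{for all }a\in\mathsf S^2.\tag{11}$$

*Then $\rho\equiv r_*$, and $e(r,a)=\sin r\,a$ for all $r<r_*$.*

*Proof.* *Regularity of $\rho$.* By (4), $\rho\ge\sqrt{2h_*}=2\sin(r_*/2)>0.9r_*$. Then (11) gives $\rho<1.1r_*$. Since $2\sqrt{h_*}\ge4r_*/\pi>1.27r_*$, the last bound in (4) shows that $p\ge0.1r_*$ wherever $r<\rho(a)$ and $W$ is sufficiently close to $h_*$.

For $h<h_*$, let $\rho_h(a)$ be the first radius at which $W=h$. The ray up to that radius has a neighborhood in $V$, where $W$ is locally Lipschitz in $a$ with constant at most $r^2$. Hence, for $h$ near $h_*$, the function $\rho_h$ is Lipschitz with a constant independent of $h$. Its pointwise limit $\rho$ is also Lipschitz.

*An inequality on the outer shell.* Set

$$r_1=r_*/2,\qquad\ell=\rho-r_1,\qquad\mu=\sqrt{r_1/\ell}\in\big[\sqrt{5/6},\sqrt{5/4}\,\big],$$

and let $W_1$ and $\Delta$ be as in Proposition 3. Apply (8) with $\sigma=r_1+s\ell$ and $\phi=\mu\ell$, and integrate over $0<s<1$. We have $\nabla\phi=\frac12\mu\nabla\rho$ and $\int_0^1P\,ds=(h_*-W_1)/\ell$. The result is

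$$2\langle\mu(\cos\rho-\cos r_*)\rangle+2\langle\mu(1-\cos r_1-W_1)\rangle\le-\Big\langle\frac{\mu N}{8\ell^2}\|\nabla\rho\|^2+\frac\mu{2\ell}\nabla\rho\cdot\nabla W_1\Big\rangle,\tag{12}$$

where we have used $W_1\le r_1^2/2$ on the right side, and

$$N(\rho)=4h_*-2r_1^2-\int_{r_1}^\rho\Big(\sin r+\frac{4(r-r_1)^2}{\sin r}\Big)dr .$$

*The right side of (12).* We claim that

$$N\ge\mu r_*^2/3.\tag{13}$$

As functions of $\rho$, we have $-N'\ge4\ell\ge1.6r_*$ and $-(\mu r_*^2/3)'=\mu^3r_*/3<r_*/2$. So it suffices to check (13) at $\rho=1.1r_*$. With $g(r)=(1-\cos r)/r^2$,

$$\frac{N(1.1r_*)}{r_*^2}=4g(r_*)+\tfrac14g(r_*/2)-1.21\,g(1.1r_*)-\tfrac12-4\int_{1/2}^{1.1}\big(x-\tfrac12\big)^2\frac{r_*}{\sin xr_*}\,dx .$$

This expression decreases with $r_*$. Indeed, the integral increases. Moreover, $g'(r)=-\int_0^1x(1-x)\sin(xr)\,dx$ is negative and satisfies $|g'(1.1r_*)|\le1.1|g'(r_*)|$, while $1.1^4<4$.

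It remains to take $r_*=\pi/2$. For $|r-\pi/2|\le\pi/4$ we have $1/\sin r\le1+0.68(r-\pi/2)^2$, since $(\sec x-1)/x^2$ increases with $|x|$. Hence

$$N\ge4-\frac{\pi^2}8-\cos\frac\pi4-\sin\frac\pi{20}-4\big(0.009\,\pi^3+0.68\cdot0.000036\,\pi^5\big)>0.756 .$$

On the other hand, $\mu r_*^2/3=\sqrt{5/6}\,\pi^2/12<0.751$. This proves (13).

Completing the square in $\nabla\rho$ and using (13) and (9), we bound the right side of (12) by

$$\Big\langle\frac\mu{2N}\|\nabla W_1\|^2\Big\rangle\le\frac3{8r_1^2}\cdot4.28\,r_1^2\Delta=1.605\,\Delta.\tag{14}$$

*The left side of (12).* Let $\delta=\rho-r_*$. By (11), $\langle\delta\rangle\le0$ and $\langle\sin\delta\rangle\le0$. Since $\mu$ is a convex decreasing function of $\rho$, it follows that $\langle\mu\rangle\ge1$.

We can write $\delta=r_*\nu(1-\mu)$ with $\nu=(1+\mu)/(2\mu^2)$. In the present range,

$$\nu\ge0.84,\qquad\mu\nu\le1.05,\qquad\frac{\sin\delta}\delta\ge0.99,\qquad2\sin r_*\ge r_*(1+\cos r_*).$$

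Therefore

$$\begin{aligned}2\mu(\cos\rho-\cos r_*)+2\sin r_*\sin\delta&=2(1-\mu)\sin r_*\sin\delta-2\mu\cos r_*(1-\cos\delta)\\&\ge r_*^2\nu(1-\mu)^2\big[0.99(1+\cos r_*)-1.05\cos r_*\big]\\&\ge3.12\,r_1^2(1-\mu)^2 .\end{aligned}$$

So the first term in (12) is at least $3.12\,r_1^2\langle(1-\mu)^2\rangle$. The second term equals

$$2\Delta\langle\mu\rangle-2\big\langle(\mu-1)(W_1-\langle W_1\rangle)\big\rangle\ \ge\ 2\Delta-3r_1^2\langle(1-\mu)^2\rangle-\frac{\mathrm{Var}\,W_1}{3r_1^2}.$$

Combining these bounds with (9) and (14), we obtain

$$1.62\,\Delta+0.12\,r_1^2\langle(1-\mu)^2\rangle\le1.605\,\Delta .$$

Since $\Delta\ge0$, this forces $\mu\equiv1$, that is, $\rho\equiv r_*$.

*Identification of $e$.* The ball $r<r_*$ now lies in $V$, and $\int_0^{r_*}D\,dr=h_*-\langle W(r_*,\cdot)\rangle=0$. By (7), $\mathrm{tr}A=2$ almost everywhere. For a matrix of norm at most one, this implies $A=I$ and $b=0$. Hence $\partial_re_T=0$, so $e_T=0$, and (5) gives $p=\sin r$. ∎

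### D. The Largest Pull-Out Energy

Let $M>0$ and $M_0\ge0$ be constants such that

$$\|\tau\|\le M\ \text{ on }U,\qquad\limsup_{R\to R_0}\|\tau(R)\|\le M_0\ \text{ for every }R_0\in\partial U.\tag{15}$$

Every admissible law satisfies (15) for large enough constants. If $U=\mathsf{SO}(3)$, we may take $M_0=0$. Define

$$f(\theta)=\min\Big\{2L\sin\frac\theta2,\ M,\ M_0+L(\pi-\theta)\Big\},\qquad\mathcal E_*=\int_0^\pi f(\theta)\,d\theta .$$

**Proposition 5.** *For admissible laws of stiffness at most $L$ that satisfy (15), the following hold.*

1. *$\mathcal E(u)\le\mathcal E_*$.*
2. *If equality holds, then $U_\pi\subset U$ and $\tau(\exp\theta\hat a)=f(\theta)a$ for all $0\le\theta<\pi$.*
3. *Equality holds for $u=-f(\theta)a-k_\Omega\Omega$ on $U_\pi$, for any $k_\Omega>0$. Under this law, every kick of energy less than $\mathcal E_*$ converges to $(I,0)$. If $M_0=0$, the law extends to $\mathsf{SO}(3)$ with stiffness at most $L$.*

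*In particular, the sharp bound for all admissible laws of stiffness at most $L$ is $4L$. For those with $U=\mathsf{SO}(3)$, it is*

$$\big(4-4\sin c_0+2c_0^2\big)L=2.3980\ldots L,\qquad\text{where }\cos c_0=c_0.\tag{16}$$

*Proof.* Let $m(s)=\min\{M/(2L),\ M_0/(2L)+s\}$. Let $r_*>0$ be the largest $r\le\pi/2$ with $\sin r\le m(\pi/2-r)$, and set $h_*=1-\cos r_*$. Then

$$h:=\frac{\mathcal E_*}{4L}=h_*+\int_0^{\pi/2-r_*}m(s)\,ds .$$

The end of the ray $0\le r\le\vartheta(a)/2$ is either outside $V$ or equal to $-1$, so no contained kick reaches it. Proposition 1 therefore gives

$$\mathcal E(u)\le4L\max_{0\le r\le\vartheta(a)/2}W(r,a)\qquad\text{for every }a.\tag{17}$$

Suppose that every maximum in (17) is at least $h$. For the first two statements, it suffices to show that each maximum then equals $h$ and that $\tau$ has the stated form.

We choose maximizers $\lambda(a)>0$ such that

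$$\lambda(a)+\lambda(-a)\le\pi,\qquad p(\lambda(a),a)\le M_0/(2L),$$

where $p$ is extended to the end of each ray by continuity. There are two cases.

- If the circle $\theta\mapsto\exp(\theta\hat a)$ leaves $U$, then $\vartheta(a)+\vartheta(-a)\le2\pi$, and any maximizers will do. At an interior maximizer $p=0$, and at the endpoint (15) applies.
- If the circle lies in $U$, then $W(r,-a)=W(\pi-r,a)-W(\pi,a)$. We may thus take $\lambda(-a)=\pi-\lambda(a)$. Both maximizers are positive because $h>0$. Hence both are interior, and $p=0$ there.

By (4) and (15), $p(r,a)\le m(\lambda(a)-r)$ for $r\le\lambda(a)$. Let $\rho(a)\le\lambda(a)$ be the first radius at which $W=h_*$. Then

$$\int_0^{\pi/2-r_*}m\ \le\ W(\lambda(a),a)-W(\rho(a),a)\ \le\ \int_0^{\lambda(a)-\rho(a)}m.\tag{18}$$

Since $m(s)>0$ for $s>0$, we get $\lambda(a)-\rho(a)\ge\pi/2-r_*$. Adding the same inequality for $-a$ yields (11).

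By Proposition 4, $\rho\equiv r_*$ and $e=\sin r\,a$ for $r<r_*$. Hence $\lambda\ge\pi/2$ in every direction, and so $\lambda\equiv\pi/2$. This shows that $U_\pi\subset U$ and that equality holds throughout (18). Each maximum in (17) therefore equals $h$, and $p=m(\pi/2-r)$ on $[r_*,\pi/2)$.

On that interval, $p$ first equals $M/(2L)$ and then decreases with slope $-1$; either part may be empty. On the first part, $\|e\|\le M/(2L)$ forces $e_T=0$. On the second, $\|\partial_re\|\le1$ forces $\partial_re_T=0$. Thus $e_T=0$ throughout, which proves statements 1 and 2.

For statement 3, the derivative of $f(\theta)a$ has singular values $|f'|$ and $f/(2\sin\frac\theta2)$, and both are at most $L$. If $M_0=0$, then $f\le L(\pi-\theta)$, so the extension by zero at $\theta=\pi$ has the same Lipschitz bound. Along solutions,

$$\frac d{dt}\Big(\tfrac12\Omega\cdot J\Omega+\int_0^\theta f\Big)=-k_\Omega\|\Omega\|^2 .$$

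The sublevel sets of this function below $\mathcal E_*$ are compact subsets of $U_\pi\times\mathbb R^3$, so the kicks in question are contained. Since $f>0$ on $(0,\pi)$, they converge by LaSalle's principle. This is the usual energy argument [1], [4].

Finally, if $M,M_0\ge2L$, then $f=2L\sin\frac\theta2$ and $\mathcal E_*=4L$. If $M\ge2L$ and $M_0=0$, the two active branches of $f$ meet at $\theta=\pi-2c_0$, and integration gives (16). ∎

### E. The Smallest Peak Error

The law (2) is also optimal for smaller kicks. For $0<E<4L$, define

$$\theta_E=2\arccos\Big(1-\frac E{4L}\Big).$$

**Proposition 6.** *Let $0<E<4L$, and let $u$ be admissible with stiffness at most $L$. Suppose that, for every inertia matrix, every kick of energy less than $E$ has a solution in $U\times\mathbb R^3$ for all time. Let $\theta_{\max}$ be the supremum of the error angle over all these solutions. Then $\theta_{\max}\ge\theta_E$.*

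*Equality implies that $\tau(\exp\theta\hat a)=2L\sin\frac\theta2\,a$ for $0\le\theta<\theta_E$. The law (2) with $k_R=2L$ and $k_\Omega>0$ attains equality for all these energies simultaneously.*

*Proof.* Suppose that $\theta_{\max}\le\theta_E$. For $\vartheta\in(\theta_E,\pi)$, Proposition 1 shows that $w(\cdot,a)$ reaches $E$ on $[0,\min\{\vartheta,\vartheta(a)\}]$. Letting $\vartheta$ decrease to $\theta_E$, we see that Proposition 4 applies with $r_*=\theta_E/2$ and $\rho\le r_*$. This identifies $\tau$.

In particular, $w(\theta,a)<E$ for $\theta<\theta_E$. By Proposition 1, every angle below $\theta_E$ is reached, so $\theta_{\max}=\theta_E$.

For the law (2), the energy argument gives $4L(1-\cos\frac\theta2)<E$ along each of these solutions. Hence $\theta_{\max}\le\theta_E$. ∎

### F. Properties

The bounds on kicks use the full set of inertia matrices, since the bodies in Proposition 1 are heavy and slender. For one known body, strong damping can absorb more energy. Also, the estimate in [1] is stated with $\frac12\lambda_{\max}(J)\|\Omega\|^2$ in place of the kinetic energy. Its proof yields the kinetic energy version, and that is the version shown here to be sharp.

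Part of the result does not involve the inertia. The proof of Proposition 5 shows that every admissible restoring moment of stiffness at most $L$ satisfying (15) has an axis $a$ with $w(\theta,a)\le\mathcal E_*$ for all $\theta\le\vartheta(a)$. This applies equally to laws designed for a known $J$.

For example, let $\Psi$ be a smooth error function on $\mathsf{SO}(3)$, positive definite about $I$, whose left-trivialized gradient is $L$-Lipschitz. Then $\Psi$ is at most the value (16) on some circle $\exp(\theta\hat a)$. That circle is not contractible, so the gradient flow cannot bring all of it to $I$. Hence $\Psi$ has an undesired critical point with value at most $2.3980\ldots L$. This limits the sublevel sets available to smooth designs such as those in [4], [6], [12], however their weights are chosen.

The restriction to memoryless laws cannot be dropped. A controller that tracks the lift $q=(q_0,q_v)$ can apply $u=-2Lq_v-k_\Omega\Omega$, as in [5]. Its potential is $4L(1-q_0)$, so it prevents a full turn at all energies below $8L$. It does so by pulling the body back the long way from errors beyond $180^\circ$, which is the unwinding behavior described in [3].

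## IV. Numerical Examples

Consider PD laws $u=-\varphi(\theta)a-k_\Omega\Omega$ with $\varphi>0$ on $(0,\pi)$. Their stiffness is the supremum of $|\varphi'|$ and $\varphi/(2\sin\frac\theta2)$. Proposition 1 and the energy argument give $\mathcal E=\int_0^\pi\varphi$. They also show that the worst-case peak error at an energy $E<\mathcal E$ solves $\int_0^\theta\varphi=E$.

The table lists these closed-form values, with each law scaled to have stiffness $L$.

| Restoring moment | $\varphi(\theta)/L$ | Continuous on SO(3) | $\mathcal E/L$ | Peak error at $E=L$ |
|---|---|---|---|---|
| Trace function | $\sin\theta$ | yes | $2$ | $90.0^\circ$ |
| Proposition 5 with $M_0=0$, $M\ge2L$ | $\min\{2\sin\frac\theta2,\ \pi-\theta\}$ | yes | $2.398$ | $82.8^\circ$ |
| Modified Rodrigues parameters | $2\tan\frac\theta4$ | no | $4\ln2\approx2.773$ | $112.2^\circ$ |
| Logarithm | $2\theta/\pi$ | no | $\pi$ | $101.6^\circ$ |
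| Square-root function [1] | $2\sin\frac\theta2$ | no | $4$ | $82.8^\circ$ |

The optimal continuous law agrees with (2) up to about $95.3^\circ$ and then decreases linearly. It absorbs about 20% more energy than the trace law.

The logarithmic law appears stronger than (2) when the two are matched at small angles, as in [9]. Near $180^\circ$, however, it is then $\pi/2$ times as sensitive to a change of axis. At equal stiffness the order is reversed.

## V. Conclusion

We have found the exact pull-out energy of memoryless, inertia-free attitude control at given stiffness, allowing arbitrary singular sets and nonconservative moments. The square-root error function attains the maximum $4L$, its restoring moment is the only one that does so below $180^\circ$, and it minimizes the worst-case peak error at every lower energy. Without singularities the maximum is $2.398\ldots L$, attained by an explicit modification of that moment.

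## References

[1] T. Lee, "Geometric tracking control of the attitude dynamics of a rigid body on SO(3)," arXiv:1010.1725, 2010.

[2] T. Lee, "Exponential stability of an attitude tracking control system on SO(3) for large-angle rotational maneuvers," *Systems & Control Letters*, vol. 61, no. 1, pp. 231–237, 2012.

[3] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, pp. 63–70, 2000.

[4] D. E. Koditschek, "The application of total energy as a Lyapunov function for mechanical control systems," *Contemporary Mathematics*, vol. 97, pp. 131–157, 1989.

[5] J. T.-Y. Wen and K. Kreutz-Delgado, "The attitude control problem," *IEEE Transactions on Automatic Control*, vol. 36, no. 10, pp. 1148–1162, 1991.

[6] F. Bullo and A. D. Lewis, *Geometric Control of Mechanical Systems*. Springer, 2005.

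[7] F. Arenas-Uribe, T. M. Seigler, and J. B. Hoagg, "Safe position and attitude control for landing on small celestial bodies with gravitational uncertainty," arXiv:2610.04816, 2026.

[8] S. Berkane and A. Tayebi, "On deterministic attitude observers on the special orthogonal group SO(3)," arXiv:1603.09228, 2016.

[9] A. Spitzer and N. Michael, "Rotational error metrics for quadrotor control," arXiv:2011.11909, 2020.

[10] A. Saccon, J. Hauser, and A. P. Aguiar, "Exploration of kinematic optimal control on the Lie group SO(3)," in *Proc. IFAC Symposium on Nonlinear Control Systems*, 2010.

[11] F. Aslam and M. F. Haydar, "$H_\infty$ inverse optimal attitude tracking on the special orthogonal group SO(3)," arXiv:2107.07960, 2021.

[12] T. Lee, "Global exponential attitude tracking controls on SO(3)," arXiv:1209.2926, 2012.
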